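\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Prob}{\mathbb{P}}
\def\mc{\mathcal}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\texttt{QSID-MPC} with Known Test Inputs: An Ultimate Bound of Order $\epsilon/T$ up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ataei, Maity and Goswami gave an $O(\epsilon^2)$ ultimate bound for model predictive control (MPC) of a noise-free linear plant identified from infinitely many samples, dither-quantized with resolution $\epsilon$. This letter gives a bound that vanishes with the record length $T$ at every fixed word length, including one bit. We assume a persistently exciting experiment that is independent of the dither on the fitted samples and, as in that work, exact state feedback during operation. Suppose the test inputs are known, for instance because they are quantizer levels. Then, for large $T$ and with high probability, every model that reproduces the recorded bits yields constraint satisfaction, exponential regulation, and an ultimate bound $O(\epsilon\log T/T)$ for all strictly admissible references. The spectrum of the plant is unrestricted, and part of the record may be saturated. Without saturation, least squares followed by one linear program removes the logarithm, either for short runs from rest or for one run of a plant with no eigenvalue on the unit circle. For references that need persistent actuation, the order $\epsilon/T$ is optimal over experiments from rest and memoryless Lipschitz controllers. An example shows that it fails when the test inputs are unknown.
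\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{model} predictive controller is only as accurate as its model, and on embedded or networked hardware that model is often fitted to coarsely quantized data. Two resources are then available, the word length and the length of the record. It is natural to ask how the closed-loop error depends on each.

Ataei, Maity and Goswami \cite{qsid} studied this question for linear time-invariant plants and subtractive dither \cite{gray}, in a framework they call \texttt{QSID-MPC}. With infinitely many samples, least squares has a bias of order $\epsilon^2$, where $\epsilon$ is the resolution \cite{koopman}. Their main result \cite[Theorem~3]{qsid} states that the loop is uniformly ultimately bounded with a bound $O(\epsilon^2)$. It concerns the zero reference and presupposes that the MPC problem stays feasible. For finite records, their bound on the model error is $O(\epsilon)$.

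Existing results already go part of the way beyond this. MPC stabilizes the origin exactly when the model error is small and proportional to the state and input \cite{kuntz,liu,bold,moldenhauer}. Li and Yang \cite{liyang} obtain a stabilizing gain from sufficiently finely quantized states; they also quantize the feedback path, which we do not. The bias can be removed by errors-in-variables methods \cite{soderstrom}, for which Zhang \emph{et al.}\ \cite{zhang} prove the rate $T^{-1/2}$, up to logarithms, for stable plants with known inputs. Combining these ideas gives exact regulation and a tracking error of order $T^{-1/2}$. We regard this as the baseline to be improved.

The faster rate $1/T$ is known for bounded noise when the regressors are observed exactly. Examples are consistent reconstruction from dithered linear measurements \cite{rangan,powell,jacques}, $\ell_\infty$ regression \cite{akcay,yi}, and set-membership identification under process noise \cite{bai,li,zeng}. Those arguments use that the residual of the true parameter is the noise itself. With quantized states the one-step residual mixes several errors and is correlated with the regressor. Fitting whole trajectories avoids this, but the fit is nonconvex and, for unstable plants, exponentially sensitive to the parameters. To our knowledge, the rate $1/T$ has not been established in this setting.

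The contributions of this letter are the following, under the assumptions of Section~\ref{sec:problem}.
(i) With known test inputs, every model consistent with the recorded bits has error $O(\epsilon\log T/T)$, whatever the spectrum of $A$ and the word length (Theorem~\ref{thm:consistent}). For the unsaturated records that we call regular, one linear program gives $O(\epsilon/T)$ (Theorem~\ref{thm:lp}).
(ii) For large $T$, a slightly tightened MPC built on either model is recursively feasible and exponentially stabilizing, and it tracks strictly admissible references with an ultimate bound of the same order (Theorem~\ref{thm:main}).
(iii) If the reference needs persistent actuation, no experiment from rest, followed by any memoryless Lipschitz controller, improves on the order $\epsilon/T$ or on its dependence on the confidence level (Theorem~\ref{thm:lower}). With unknown test inputs the exponent of the baseline cannot be improved in general (Proposition~\ref{prop:unknown}).

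Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:id} bounds the identification error. Section~\ref{sec:mpc} contains the closed-loop upper and lower bounds. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusions} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^\top Px$. We write $(\cdot)^\dagger$ for the pseudoinverse, $[x;u]$ for a stacked vector, and $\partial$ for the derivative with respect to the model.

\section{Problem Statement}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
and $G=[A,B]$ is unknown. During operation the state is measured exactly, as in \cite{qsid}. It should follow a given reference $(r_t)$ subject to $x_t\in\mc M$ and $u_t\in\mc U$.

\begin{asm}\label{asm:plant}
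The pair $(A,B)$ is controllable, $B$ has full column rank, the weights satisfy $Q,R\succ0$, and $\mc M,\mc U$ are compact and convex. The reference is \emph{strictly admissible}: $r_{t+1}=Ar_t+Bv_t$ for some unknown inputs $v_t$, and the balls of a known radius $a>0$ about $r_t$ and $v_t$ lie in $\mc M$ and $\mc U$.
\end{asm}

Given a model $\hat G=[\hat A,\hat B]$, let $\hat P$ be the stabilizing solution of its algebraic Riccati equation, and let $u=-\hat Kx$ be the associated linear-quadratic regulator. Put
\begin{gather*}
\hat v_t=\hat B^\dagger(r_{t+1}-\hat Ar_t),\qquad
\mc X_f=\{\xi:\|\xi\|_{\hat P}^2\le\hat c\},\\
\hat c=(a/4)^2\lambda_{\min}(\hat P)/\max\{1,\|\hat K\|^2\}.
\end{gather*}
Then $\|\xi\|\le a/4$ and $\|\hat K\xi\|\le a/4$ on $\mc X_f$. Fix any horizon $N\ge1$ and any tightening $\tau\in(0,1/4]$. At time $t$ the controller solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
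\min_{\xi,\nu}\ &\sum_{k=0}^{N-1}\big(\|\xi_k\|_Q^2+\|\nu_k\|_R^2\big)+\|\xi_N\|_{\hat P}^2\\
\text{s.t. }&\xi_0=x_t-r_t,\quad \xi_{k+1}=\hat A\xi_k+\hat B\nu_k,\\
&\xi_k\in(1-\tau k/N)(\mc M-r_{t+k}),\\
&\hat v_{t+k}+\nu_k\in\mc U\quad(0\le k<N),\quad \xi_N\in\mc X_f.
\end{aligned}
\end{equation}
For $r\equiv0$ and $\tau=0$ this is the problem of \cite{qsid} with Riccati terminal ingredients. Let $\mc X_0$ be the set of initial errors for which \eqref{eq:mpc} is feasible at $t=0$ when $\hat G=G$ and $\tau=0$. It is the feasible set of a controller that knows the plant.

\begin{algorithm}[t]
\caption{MPC from a quantized record}\label{alg}
\begin{algorithmic}[1]
\State Compute $\hat G$ from \eqref{eq:consistent}, \eqref{eq:bc} or \eqref{eq:lp}.
\For{$t=0,1,\dots$}
\State Solve \eqref{eq:mpc} and apply $u_t=\hat v_t+\nu_0$ to \eqref{eq:plant}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{System Identification}
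Here and in Section~\ref{sec:id}, $x_t$, $u_t$ and $z_t=[x_t;u_t]$ refer to the experiment. The $b$-bit quantizer $\Q$ maps a real number to the nearest of the levels $-D,-D+\epsilon,\dots,D$, with ties broken upward. Thus $\epsilon=2D/(2^b-1)\le2D$. It acts entrywise on vectors. The record contains the codes $\Q(x_t+w_t)$ and the dithers $w_t$, whose entries are independent and uniform on $[-\epsilon/2,\epsilon/2]$. The decoded state and its error are
\[
\tilde x_t=\Q(x_t+w_t)-w_t,\qquad e_t=\tilde x_t-x_t.
\]
The inputs are recorded in the same way, with levels and dither multiplied by a fixed scale $\sigma>0$, and are decoded as $\tilde u_t$.

We say that the inputs are \emph{known} if they can be recovered exactly, and we then set $\tilde u_t=u_t$. This need not cost extra bits. If the entries of $u_t$ are levels of the input quantizer, as for a binary test signal $\pm\sigma D$, then the code equals $u_t$ almost surely.

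The times $0,\dots,T$ are divided in advance into one or more consecutive \emph{runs} of \eqref{eq:plant}. Of these, $q$ start from unknown states and the others start at rest. We fix a set $S$ of times $t$ such that $t$ and $t+1$ lie in the same run, and put $S^+=S\cup(S+1)$.

\begin{asm}\label{asm:data}
(i) The state dithers at times in $S^+$, together with the input dithers at times in $S$ if the inputs are not known, are independent of the pair formed by the trajectory and the remaining dithers.

(ii) There is a set $S_0\subseteq S$, determined by the trajectory, such that $\|x_t\|_\infty,\|x_{t+1}\|_\infty\le D/2$ and $\|z_t\|\le Z$ for $t\in S_0$, and
\[
\textstyle\sum_{t\in S_0}z_tz_t^\top\succeq\kappa TI,\qquad\kappa>0.
\]
\end{asm}

In all upper bounds, probabilities are conditional on the pair in (i). Open-loop experiments satisfy (i) with all transitions in $S$. A feedback experiment satisfies it if the controller reads only samples outside $S^+$, for example every third one. Part (ii) allows arbitrary saturation away from $S_0$, and the identifier need not know $S_0$.

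\begin{df}
A record is \emph{unsaturated} if $\|x_t\|_\infty\le D$ and $\|u_t\|_\infty\le\sigma D$ for all $t$. It is \emph{regular} if it is unsaturated, its inputs are known, and one of the following holds:
\begin{itemize}
\item[(R)] all runs start at rest and have at most $\ell$ samples;
\item[(H)] there is one run, and $A$ has no eigenvalue of modulus one.
\end{itemize}
\end{df}

\begin{rem}\label{rem:exist}
Every controllable plant has regular records. Use runs of $n+2$ samples from rest, and cycle through all input sequences with entries $\pm\sigma D$. For small $\sigma$ all states satisfy $\|x_t\|_\infty\le D/2$. Over one cycle, $z_tz_t^\top$ at the last transition of a run averages to
\[
\textstyle\sigma^2D^2\operatorname{diag}\big(\sum_{k<n}A^kB(A^kB)^\top,\ I\big)\succ0.
\]
Hence Assumption~\ref{asm:data} holds for large $T$, with $\kappa$ independent of $\epsilon$ and $T$.
\end{rem}

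We use three estimators.

\emph{1) Consistent model.} Suppose the inputs are known. Let $\theta\in\R^p$, $p=n(n+m+q)$, consist of a model $G'=[A',B']$ and candidates for the $q$ unknown initial states. Let $x_t(\theta)$ be its response to the test inputs. We call $\theta$, and its model, \emph{consistent} if
\begin{equation}\label{eq:consistent}
\Q(x_t(\theta)+w_t)=\Q(x_t+w_t)\quad\text{for all }t\in S^+.
\end{equation}
The true parameter is consistent. Finding a solution is a nonconvex problem, but a proposed solution can be checked by one simulation.

\emph{2) Bias-compensated least squares} \cite{soderstrom,zhang}. With $\tilde z_t=[\tilde x_t;\tilde u_t]$, set
\begin{equation}\label{eq:bc}
\bar G=\Big(\sum_{t\in S}\tilde x_{t+1}\tilde z_t^\top\Big)W^{-1},\quad
W=\sum_{t\in S}(\tilde z_t\tilde z_t^\top-E).
\end{equation}
Here $E=\frac{\epsilon^2}{12}\operatorname{diag}(I_n,\sigma^2I_m)$, and the second block is replaced by zero if the inputs are known.

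\emph{3) Linear-programming refinement.} For a regular record we define a simulated state $\psi_t(G')$. In case (R) it is the response of $G'$ from rest, and we put $S_*=S$. In case (H), stable modes are simulated forward and unstable modes backward:
\begin{gather*}
\psi_t(G')=\Gamma_t\tilde x_0+\sum_{s=0}^{T-1}\Gamma_{t-1-s}B'u_s-\Gamma_{t-T}\tilde x_T,\\
\Gamma_k=\Gamma_k(A')=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\zeta^k(\zeta I-A')^{-1}d\zeta,
\end{gather*}
and we put $S_*=S\cap[\sqrt T,\,T-\sqrt T-1]$. With $S_*^+=S_*\cup(S_*+1)$, the estimate $\hat G$ is any solution of the linear program
\begin{equation}\label{eq:lp}
\min_{G'}\max_{t\in S_*^+}\big\|\tilde x_t-\psi_t(\bar G)-\partial\psi_t(\bar G)(G'-\bar G)\big\|_\infty.
\end{equation}
This is an $\ell_\infty$ version of Le Cam's one-step estimator \cite{vdv}.

Below, $C,C_0,C_1,\dots,c_1$ denote positive constants, and $C$ may change from line to line. They may depend on the plant, on $Q,R,\mc M,\mc U,a,N,\tau$, and on $D,\sigma,Z,\kappa,\ell$. Except in Proposition~\ref{prop:unknown}, they do not depend on $\epsilon$, $T$, $q$ or the failure probability $\eta\in(0,1)$.

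\section{Effects of Dither Quantization on the Identified Model}\label{sec:id}
The analysis in \cite{qsid} rests on the first of the following two standard properties of dither. Our sharper bounds come from the second: two signals receive different codes with a probability that is linear in their distance.

\begin{lem}\label{lem:dither}
Let $w$ be uniform on $[-\epsilon/2,\epsilon/2]$.
(i) If $|x|\le D$, then $\Q(x+w)-w-x$ is uniform on $[-\epsilon/2,\epsilon/2]$.
(ii) If $x\le x'$ and $[x,x']\cap[-D,D]$ has length $l$, then
\[
\Prob\{\Q(x+w)\ne\Q(x'+w)\}=\min\{1,l/\epsilon\}.
\]
\end{lem}
\begin{proof}
In (i), $y=x+w$ is uniform over one period of the sawtooth $\Q(y)-y$. In (ii), the jumps of $x\mapsto\Q(x+w)$ are almost surely the points of a uniformly shifted copy of $\epsilon\mathbb Z$ that lie in $[-D,D]$.
\end{proof}

The main result of this section makes no assumption on the spectrum of $A$ and needs no prior bound on the candidate models.

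\begin{thm}[consistent models]\label{thm:consistent}
Let Assumption~\ref{asm:data} hold with known inputs, and set
\[
\Lambda=4p\log_2(7(T+1))+2\log_2(2/\eta).
\]
If $\kappa T\ge4Z\Lambda\max\{4Z,\epsilon\}$, then with probability at least $1-\eta$ every consistent model satisfies
\begin{equation}\label{eq:rate}
\|G'-G\|_F\le\frac{4Z(1+\|A\|)}{\kappa}\,\frac{\epsilon\Lambda}{T}.
\end{equation}
\end{thm}

The proof counts the code patterns that linear systems can produce, which makes their sensitivity to the parameters irrelevant. It uses the double-sample argument of learning theory \cite{blumer} and Warren's bound \cite{warren} in the form of \cite{goldberg}: \emph{$s\ge p$ real polynomials of degree at most $d$ in $p$ variables, $d\ge1$, realize at most $(8\mathrm e ds/p)^p$ sign vectors in $\{-1,0,1\}^s$.} Such counts were used in \cite{dasgupta} to bound the VC dimension of thresholded linear systems.

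\begin{proof}
\emph{Step 1: consistent trajectories are close to the true one.}
Index the scalar samples by $j=(t,i)\in S^+\times\{1,\dots,n\}$. Say that $\theta$ \emph{errs at $j$} if $\Q(x_j(\theta)+w_j)\ne\Q(x_j+w_j)$. For fixed $\theta$ these events are independent. Let $\pi_j(\theta)$ be their probabilities and $\Pi(\theta)=\sum_j\pi_j(\theta)$. Let $\mc E$ be the event that some consistent $\theta$ has $\Pi(\theta)>\Lambda$. We claim that $\Prob(\mc E)\le\eta$.

Draw an independent copy $w'$ of these dithers. Let $\mc E'$ be the event that some $\theta$ never errs under $w$ and errs at least $\Lambda/2$ times under $w'$. For fixed $\theta$, the number of errors under $w'$ has mean $\Pi(\theta)$ and variance at most $\Pi(\theta)$. Since $\Lambda\ge8$, Chebyshev's inequality gives $\Prob(\mc E'\mid w)\ge1/2$ on $\mc E$. Hence $\Prob(\mc E)\le2\Prob(\mc E')$.

Now fix $(w,w')$. Each $x_j(\theta)$ is a polynomial in $\theta$ of degree at most $T+1$. Under either dither, whether $\theta$ errs at $j$ is decided by comparing $x_j(\theta)$ with at most two cell boundaries. The pattern of errors under both dithers is therefore determined by the signs of $s=4n(T+1)$ polynomials, repeated if necessary. We have $s\ge p$, because $q\le T+1$ and excitation forces $n+m\le T$. Since also $p\ge2n$, the number of patterns is at most
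\[
\big(16\mathrm e(T+1)^2\big)^p\le(7(T+1))^{2p}.
\]

Exchange $w_j$ and $w_j'$ independently for each $j$ with probability $1/2$. This preserves the law of $(w,w')$. A given pattern realizes $\mc E'$ after the exchange only if it has at least $\Lambda/2$ errors and all of them land in the second sample. That has probability at most $2^{-\Lambda/2}$. Thus
\[
\Prob(\mc E)\le2(7(T+1))^{2p}\,2^{-\Lambda/2}=\eta.
\]

\emph{Step 2: from trajectories to matrices.}
Outside $\mc E$, take a consistent $\theta$ and put $d_t=x_t(\theta)-x_t$ and $\Delta=G'-G$. We may assume $\Delta\ne0$. Since $D/2\ge\epsilon/4$, Lemma~\ref{lem:dither}(ii) gives
\[
\sum_{t\in S_0\cup(S_0+1)}\ \sum_{i=1}^n\min\Big\{\frac{|d_{t,i}|}{\epsilon},\frac14\Big\}\le\Pi(\theta)\le\Lambda.
\]
So at most $4\Lambda$ of the numbers $|d_{t,i}|$ in this sum exceed $\epsilon/4$, and the others add up to at most $\epsilon\Lambda$. Delete from $S_0$ each $t$ for which $d_t$ or $d_{t+1}$ has such a large entry, and call the rest $S_1$. At most $8\Lambda$ times are deleted, so
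\[
\textstyle\sum_{t\in S_1}z_tz_t^\top\succeq(\kappa T-8\Lambda Z^2)I\succeq\frac12\kappa TI.
\]
Using $\|\Delta z_t\|\le Z\|\Delta\|_F$, we obtain
\begin{equation}\label{eq:l1}
\sum_{t\in S_1}\|\Delta z_t\|\ge\sum_{t\in S_1}\frac{\|\Delta z_t\|^2}{Z\|\Delta\|_F}\ge\frac{\kappa T}{2Z}\|\Delta\|_F.
\end{equation}
Subtracting the two state equations gives $\Delta z_t=d_{t+1}-A'd_t$ for $t\in S$. The left side of \eqref{eq:l1} is therefore at most $\epsilon\Lambda(1+\|A\|+\|\Delta\|_F)$. Since $\epsilon\Lambda\le\kappa T/(4Z)$, rearranging yields \eqref{eq:rate}.
\end{proof}

We next remove both the logarithm and the nonconvexity for regular records. The starting estimate has the usual square-root accuracy. This is known in substance \cite{zhang}, and we prove the version we need.

\begin{lem}\label{lem:bc}
Let the record be unsaturated and satisfy Assumption~\ref{asm:data}. If $T\ge C\log(2/\eta)$, then with probability at least $1-\eta$ the matrix $W$ is invertible and
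\[
\|\bar G-G\|_F\le C\epsilon\sqrt{\log(2/\eta)/T}.
\]
\end{lem}
\begin{proof}
Put $f_t=\tilde z_t-z_t$ and
\begin{align*}
H_1&=\textstyle\sum_{t\in S}(z_tf_t^\top+f_tz_t^\top+(f_tf_t^\top-E)),\\
H_2&=\textstyle\sum_{t\in S}(Gz_tf_t^\top+e_{t+1}z_t^\top+e_{t+1}f_t^\top).
\end{align*}
By Lemma~\ref{lem:dither}(i), the errors are independent over time and centered, and $f_t$ has covariance $E$. Each entry of each of the six sums above is a martingale with increments bounded by $C\epsilon$. By the Azuma--Hoeffding inequality, with probability at least $1-\eta$,
\[
\|H_1\|_F+\|H_2\|_F\le C\epsilon\sqrt{T\log(2/\eta)}.
\]
Then $W=\sum_{t\in S}z_tz_t^\top+H_1\succeq\frac12\kappa TI$. The claim follows from $(\bar G-G)W=H_2-GH_1$.
\end{proof}

\begin{thm}[one linear program]\label{thm:lp}
Let the record be regular and satisfy Assumption~\ref{asm:data}. If $T\ge C\log(2/\eta)$, then with probability at least $1-\eta$ the program \eqref{eq:lp} is well defined and all its solutions satisfy
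\[
\|\hat G-G\|_F\le C\epsilon\log(2/\eta)/T.
\]
\end{thm}
\begin{proof}
\emph{Step 1: properties of $\psi_t$.}
We show that, for $G'$ in a fixed ball about $G$,
\begin{equation}\label{eq:rec}
\psi_{t+1}(G')=A'\psi_t(G')+B'u_t\qquad(t\in S_*),
\end{equation}
and that, for $t\in S_*^+$,
\begin{equation}\label{eq:smooth}
\begin{gathered}
\|\partial\psi_t(G')\|\le C_1,\qquad\|\partial^2\psi_t(G')\|\le C_1,\\
\|x_t-\psi_t(G)\|\le C_1\epsilon/T.
\end{gathered}
\end{equation}
In case (R), $\psi_t$ is a polynomial with bounded degree and coefficients, and $\psi_t(G)=x_t$, so both claims hold.

In case (H), choose $\gamma\in(0,1)$ and the ball so that $(\zeta I-A')^{-1}$ is uniformly bounded for $\gamma\le|\zeta|\le1/\gamma$. Move the contour to $|\zeta|=\gamma$ if $k\ge0$ and to $|\zeta|=1/\gamma$ if $k<0$. This bounds $\Gamma_k$ and its first two derivatives by $C\gamma^{|k|}$, and summing gives the derivative bounds. The definition of $\Gamma_k$ also gives
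\[
\Gamma_{k+1}-A'\Gamma_k=\Gamma_{k+1}-\Gamma_kA'=\mathbf 1_{\{k=-1\}}I,
\]
which implies \eqref{eq:rec}. For $G'=G$, substitute $Bu_s=x_{s+1}-Ax_s$ in $\psi_t$. The sum telescopes to $x_t-\Gamma_tx_0+\Gamma_{t-T}x_T$. Hence $\psi_t(G)-x_t=\Gamma_te_0-\Gamma_{t-T}e_T$, whose norm is at most $C\epsilon\gamma^{\sqrt T}\le C_1\epsilon/T$.

\emph{Step 2: the linearization is exciting.}
Let $J_t=\partial\psi_t(G)$ and $\|\Delta\|_F=1$. Differentiating \eqref{eq:rec} gives
\[
J_{t+1}\Delta-A\,J_t\Delta=\Delta[\psi_t(G);u_t].
\]
The set $S_*$ omits at most $2\sqrt T+3$ elements of $S_0$. For $T\ge C$, \eqref{eq:l1} therefore holds with $S_0\cap S_*$ in place of $S_1$. Together with \eqref{eq:smooth}, this shows that for $T\ge C$
\begin{equation}\label{eq:J}
\sum_{t\in S_*^+}\|J_t\Delta\|_1\ge\frac{\kappa T/(2Z)-C_1\epsilon}{1+\|A\|}\ge c_1T.
\end{equation}

\emph{Step 3: reduction to finitely many directions.}
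Work on the event of Lemma~\ref{lem:bc} with failure probability $\eta/2$. Put $h=\|\bar G-G\|_F$ and $\bar J_t=\partial\psi_t(\bar G)$. The condition on $T$ places $\bar G$ in the ball of Step~1. By Taylor's formula and \eqref{eq:smooth}, the vector inside the norm in \eqref{eq:lp} differs from $e_t-\bar J_t(G'-G)$ by at most
\[
s=C_1(h^2+\epsilon/T)\le C_2\epsilon\log(2/\eta)/T,
\]
where we used $\epsilon\le2D$. The choice $G'=G$ has value at most $\epsilon/2+s$. So $\hat G-G$ lies in
\[
\mc C=\{\Delta:\|e_t-\bar J_t\Delta\|_\infty\le\epsilon/2+2s\ \text{ for all }t\in S_*^+\},
\]
a convex set that contains $0$.

Set $\alpha=c_1/(4n)$ and $\rho=C_3\epsilon\log(2/\eta)/T$, where $C_3\ge4C_2/\alpha$. Then $2s\le\alpha\rho/2$. By enlarging the constant in the condition on $T$, we ensure $C_1h\le\alpha/4$ and $C_1\rho\le\epsilon$. Fix a finite $\alpha/(4C_1)$-net $\mc N$ of the Frobenius unit sphere.

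Suppose $\|\hat G-G\|_F\ge\rho$. By convexity, $\rho\Delta\in\mc C$ for some unit $\Delta$. Its nearest net point $\Delta_0$ satisfies $\|\bar J_t\Delta-J_t\Delta_0\|\le\alpha/2$. Consequently
\begin{equation}\label{eq:survive}
\|e_t-\rho J_t\Delta_0\|_\infty\le\epsilon/2+\alpha\rho\quad\text{for all }t\in S_*^+.
\end{equation}

\emph{Step 4: each direction is excluded.}
The event \eqref{eq:survive} does not involve $\bar G$. In case (H), condition also on $w_0$ and $w_T$. The maps $J_t$ are then fixed, and the entries of $e_t$, $t\in S_*^+$, are independent and uniform. For such an entry $e$ and $|y|\le\epsilon$,
\[
\Prob\{|e-y|\le\epsilon/2+\alpha\rho\}\le\exp(-(|y|-\alpha\rho)/\epsilon).
\]
By \eqref{eq:J}, the probability of \eqref{eq:survive} is at most
\[
\exp\Big(-\frac\rho\epsilon\big(c_1T-\alpha n(T+1)\big)\Big)\le(\eta/2)^{c_1C_3/2}.
\]
The size of $\mc N$ does not depend on $C_3$. For large $C_3$, the union over $\mc N$ thus has probability at most $\eta/2$, which completes the proof.
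\end{proof}

\begin{rem}
Some restriction on feedback is needed in Theorem~\ref{thm:consistent}. Consider one run of a scalar plant with $u_t=-k\tilde x_t$, $k\ne0$. The model $[\beta,\beta/k]$ has the trajectory defined backward by $x'_T=\tilde x_T$ and $x'_t=\tilde x_t+x'_{t+1}/\beta$. As $\beta\to\infty$, each $x'_t$ tends to $\tilde x_t$, an interior point of the recorded cell. Hence all these models with large $\beta$ are consistent.
\end{rem}

\section{Stability and Tracking of MPC under Identification Error}\label{sec:mpc}
We first convert a model error into a closed-loop bound. The argument combines constraint tightening \cite{limon} with the observation, used in \cite{kuntz,liu,bold}, that a proportional error can be absorbed by the stage cost. Write $\bar r=\sup_t\|r_t\|$.

\begin{lem}\label{lem:mpc}
Under Assumption~\ref{asm:plant} there are $h_0>0$, $\lambda\in(0,1)$ and $C$, independent of the reference, with the following property. If $h=\|\hat G-G\|_F\le h_0$ and $x_0-r_0\in(1-2\tau)\mc X_0$, then for all $t$ problem \eqref{eq:mpc} is feasible, $x_t\in\mc M$, $u_t\in\mc U$, and
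\[
\|x_t-r_t\|\le C\lambda^t\|x_0-r_0\|+Ch\bar r.
\]
\end{lem}
\begin{proof}
Near $G$, the model is controllable, $\hat B^\dagger\hat B=I$, and $\hat B^\dagger,\hat P,\hat K,\hat c$ are continuous in $\hat G$. Since $\hat v_t-v_t=\hat B^\dagger(G-\hat G)[r_t;v_t]$ and $\|v_t\|\le C\bar r$,
\begin{equation}\label{eq:v}
\|\hat v_t-v_t\|\le Ch\bar r\le Ch.
\end{equation}
Let $\mc K$ be one of the sets $\mc M-r_t$ or $\mc U-v_t$. It is convex and contains the ball of radius $a$ about $0$. For $0\le\beta\le\beta'$ it follows that
\begin{equation}\label{eq:convex}
y\in\beta\mc K,\quad\|y'-y\|\le(\beta'-\beta)a\quad\Longrightarrow\quad y'\in\beta'\mc K.
\end{equation}

\emph{Initial feasibility.}
Take a feasible sequence for the exact, untightened problem from $(x_0-r_0)/(1-2\tau)$, and multiply it by $1-2\tau$. Applying the resulting $\nu_k$ to the model changes the states by at most $Ch$. For small $h_0$, the state and input constraints of \eqref{eq:mpc} follow from \eqref{eq:v} and \eqref{eq:convex}. The terminal constraint follows from the margin $2\tau$ and the continuity of $\hat P$ and $\hat c$.

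\emph{Recursive feasibility.}
Let $(\xi_k,\nu_k)$ be optimal at time $t$, with cost $V_t$. Then $x_{t+1}-r_{t+1}=\xi_1+\omega$, where
\[
\omega=(G-\hat G)[\xi_0;\nu_0]+B(\hat v_t-v_t).
\]
Compactness gives $V_t\le C$, so
\begin{equation}\label{eq:omega}
\|\omega\|\le Ch(\sqrt{V_t}+\bar r)\le Ch.
\end{equation}
Append $\nu_N=-\hat K\xi_N$ and $\xi_{N+1}=(\hat A-\hat B\hat K)\xi_N$. The Riccati equation reads
\begin{equation}\label{eq:ric}
\|\xi_{N+1}\|_{\hat P}^2=\|\xi_N\|_{\hat P}^2-\|\xi_N\|_Q^2-\|\nu_N\|_R^2.
\end{equation}
At time $t+1$, consider the candidate $\nu'_k=\nu_{k+1}$, $\xi'_k=\xi_{k+1}+\hat A^k\omega$. For small $h_0$ we have $\|\hat A^k\omega\|\le\tau a/N$ for $k\le N$.

The state constraints with $k\le N-2$ then follow from \eqref{eq:convex}, and the one with $k=N-1$ follows from $\|\xi'_{N-1}\|\le a/2$. The only new input constraint follows from $\|\nu_N\|\le a/4$ and \eqref{eq:v}. By \eqref{eq:ric},
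\[
\|\xi_{N+1}\|_{\hat P}^2\le\big(1-\lambda_{\min}(Q)/\lambda_{\max}(\hat P)\big)\hat c,
\]
so $\xi'_N\in\mc X_f$ for small $h_0$. Thus \eqref{eq:mpc} stays feasible, and its constraints with $k=0$ give $x_t\in\mc M$ and $u_t\in\mc U$.

\emph{Contraction.}
If $\xi_0\in\mc X_f$, the unconstrained optimum $\nu_k=-\hat K\xi_k$ is feasible, and $V_t=\|\xi_0\|_{\hat P}^2$. Otherwise $\|\xi_0\|$ is bounded away from zero while $V_t\le C$. In both cases
\begin{equation}\label{eq:sandwich}
\|\xi_0\|_Q^2\le V_t\le C\|\xi_0\|_Q^2.
\end{equation}
The square root of the cost is a norm on sequences. We apply the triangle inequality to the candidate and use \eqref{eq:omega}--\eqref{eq:sandwich}:
\begin{align*}
\sqrt{V_{t+1}}&\le\big(V_t-\|\xi_0\|_Q^2\big)^{1/2}+C\|\omega\|\\
&\le(\lambda_0+Ch)\sqrt{V_t}+Ch\bar r,
\end{align*}
with a constant $\lambda_0<1$. Choose $h_0$ so that $\lambda=\lambda_0+Ch_0<1$. Iterating and using \eqref{eq:sandwich} proves the bound.
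\end{proof}

We can now state the central result.

\begin{thm}[closed-loop bound]\label{thm:main}
Let Assumptions~\ref{asm:plant} and~\ref{asm:data} hold, with any word length $b\ge1$. Consider one of the following cases:
\begin{itemize}
\item[(a)] the inputs are known, $\hat G$ is any consistent model, and $\varphi=\Lambda/T$;
\item[(b)] the record is regular, $\hat G$ solves \eqref{eq:lp}, and $\varphi=\log(2/\eta)/T$;
\item[(c)] the record is unsaturated, the inputs need not be known, $\hat G=\bar G$, and $\varphi=\sqrt{\log(2/\eta)/T}$.
\end{itemize}
There are constants $C_0$, $C$ and $\lambda\in(0,1)$ such that, if $\varphi\le1/C_0$, the following holds with probability at least $1-\eta$. For every strictly admissible reference and every $x_0\in r_0+(1-2\tau)\mc X_0$, Algorithm~\ref{alg} is always feasible, satisfies the state and input constraints, and gives
\begin{equation}\label{eq:main}
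\|x_t-r_t\|\le C\lambda^t\|x_0-r_0\|+C\epsilon\varphi\,\bar r\qquad(t\ge0).
\end{equation}
In particular, for $r\equiv0$ the origin is exponentially stable.
\end{thm}
\begin{proof}
Since $\epsilon\le2D$, a large $C_0$ ensures the condition on $T$ in Theorem~\ref{thm:consistent}, Theorem~\ref{thm:lp} or Lemma~\ref{lem:bc}, respectively. With probability at least $1-\eta$ we then have $\|\hat G-G\|_F\le C\epsilon\varphi\le2CD/C_0$. This is at most $h_0$ for large $C_0$, and Lemma~\ref{lem:mpc} applies.
\end{proof}

Case (c) is the baseline described in the introduction. It is included to cover general test inputs, as in \cite{qsid}. Cases (a) and (b) are the improvement. In case (b), a small ultimate bound $\delta$ requires a record of length $O(\epsilon/\delta)$, whereas the baseline requires $O(\epsilon^2/\delta^2)$.

\begin{rem}\label{rem:linear}
The proof of Lemma~\ref{lem:mpc} shows that $u_t=\hat v_t-\hat K(x_t-r_t)$ within a fixed distance of the reference. If the state, input and terminal constraints are all dropped, this formula holds everywhere. The contraction step then gives \eqref{eq:main} for all $x_0$ and all bounded references that are trajectories of \eqref{eq:plant}.
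\end{rem}

We now show that the order in case (b) is optimal. A \emph{design} consists of an experiment and a rule that maps its record and the reference to a causal state-feedback controller. The experiment starts at rest, may be restarted at rest, and records $T+1$ quantized states. Its inputs are known. Inputs and restarts may depend on all codes and dithers seen so far and on an independent random seed, but not on future dithers. Call a controller \emph{$(L,a_0)$-Lipschitz} if it has the form $u_t=\mu_t(x_t)$, with each $\mu_t$ being $L$-Lipschitz on the ball of radius $a_0$ about $r_t$.

\begin{thm}[lower bound]\label{thm:lower}
Fix any $(A,B)$, a bounded reference with $r_{t+1}=Ar_t+Bv_t$, numbers $L,a_0>0$, and a design. Let $\eta\le1/4$ and $nT\ge\log(1/(2\eta))$, and put
\[
g=\frac{\epsilon\log(1/(2\eta))}{2nDT}.
\]
The plants $(A,B)$ and $(A,(1+g)B)$ can both follow the reference exactly. Start the closed loop at $x_0=r_0$. Each of the following events has probability at least $\eta$ for at least one of the two plants:
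\begin{itemize}
\item[(i)] $\|x_1-r_1\|\ge g\|Bv_0\|/3$;
\item[(ii)] the controller is not $(L,a_0)$-Lipschitz, or
\[
\limsup_{t\to\infty}\|x_t-r_t\|\ge\min\Big\{a_0,\frac{g\limsup_t\|Bv_t\|}{4(1+\|A\|+L\|B\|)}\Big\}.
\]
\end{itemize}
\end{thm}
\begin{proof}
We use a two-point argument in total variation, as in \cite{zeng}. Run the experiment on both plants with the same dithers and seed. While the records agree, so do the inputs and restarts, and the second state is $1+g$ times the first. For every real $x$, the interval between $x$ and $(1+g)x$ meets $[-D,D]$ in length at most $gD$. By Lemma~\ref{lem:dither}(ii), each new scalar code therefore differs with conditional probability at most $gD/\epsilon\le1/2$. The records, and hence the controllers, coincide with probability at least
\[
(1-gD/\epsilon)^{nT}\ge\exp(-2nTgD/\epsilon)=2\eta.
\]
It remains to show that, under a common controller, each event occurs for at least one plant.

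Label the plants $0$ and $1$, and let $\xi_t^j=x_t^j-r_t$. Note that $g\le1$. The state equations give
\begin{multline}\label{eq:two}
gBv_t=(\xi^1_{t+1}-A\xi^1_t)-(1+g)(\xi^0_{t+1}-A\xi^0_t)\\
-(1+g)B(u_t^1-u_t^0).
\end{multline}
At $t=0$ both errors vanish and the inputs agree. Hence $g\|Bv_0\|\le3\max_j\|\xi_1^j\|$, which proves (i).

For (ii), suppose that the controller is $(L,a_0)$-Lipschitz and that $\delta=\max_j\limsup_t\|\xi^j_t\|<a_0$. Then $\limsup_t\|u_t^1-u_t^0\|\le2L\delta$, and \eqref{eq:two} gives
\[
g\limsup_t\|Bv_t\|\le3(1+\|A\|)\delta+4L\|B\|\delta.
\]
This proves (ii).
\end{proof}

\begin{rem}
Under Assumption~\ref{asm:plant}, the experiment of Remark~\ref{rem:exist} and the constants of Theorem~\ref{thm:main} can be chosen uniformly for plants near $G$. By Remark~\ref{rem:linear}, the resulting controller is $(L,a_0)$-Lipschitz, for fixed $L$ and $a_0$, on the event of Theorem~\ref{thm:main}. Suppose that $\limsup_t\|Bv_t\|>0$, $\eta\le1/4$ and $T\ge C\log(2/\eta)$. Then the locally minimax ultimate bound in this class is of exact order $\epsilon\log(1/\eta)/T$. A controller with memory can do better asymptotically by learning from the exact online states. Part (i) applies to such controllers as well, and it matches the peak error in \eqref{eq:main} when $x_0=r_0$ and $Bv_0\ne0$.
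\end{rem}

\section{Examples}\label{sec:examples}
The examples are scalar, have $\sigma=1$, and are solved analytically. In the first two, the MPC is unconstrained and $\Sigma$ is the limiting average of $z_tz_t^\top$ over the transitions. Least squares on the decoded data $\Q(\cdot+w)-w$ then converges to $G\Sigma(\Sigma+\frac{\epsilon^2}{12}I)^{-1}$ \cite[Theorem~1]{qsid}.

\subsection{An Unstable Plant with One Bit}
Let $A=2$, $B=1/6$ and $b=1$, so that $D=\epsilon/2$. Use runs of three samples from rest, cycling through the four input pairs $(\pm D,\pm D)$. All states satisfy $|x_t|\le D/2$, and $\Sigma=\epsilon^2\operatorname{diag}(1/288,1/4)$. The least-squares limit is $[2/25,\,1/8]$. For all weights,
\[
0\le\hat K=\frac{\hat A\hat B\hat P}{R+\hat B^2\hat P}\le\frac{16}{25},\qquad A-B\hat K\ge\frac{142}{75}.
\]
The loop therefore diverges from every $x_0\ne0$. This shows that \cite[Theorem~3]{qsid} has to be read as a statement about small $\epsilon$. The same record is regular, so Theorem~\ref{thm:main}(b) and Remark~\ref{rem:linear} give global exponential stability with high probability once $T$ is large.

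\subsection{A Nonzero Set Point}
Let $A=0$ and $B=1/2$, and use one run from rest with independent, equally likely inputs $\pm D$. The least-squares limit is $\hat A=0$ and $\hat B=BD^2/(D^2+\epsilon^2/12)$. For a constant reference $r$ the controller applies $r/\hat B$, which leaves the offset $|r|\epsilon^2/(12D^2)$. So least squares has a true error floor of order $\epsilon^2$ when $r\ne0$. From the same bits, the linear program gives an offset $O(|r|\epsilon/T)$.

\subsection{Unknown Test Inputs}
The last example shows that the fast rate needs some knowledge of the inputs. Let $A=0$ and $B=1$. Use one run from rest, with independent inputs uniform on $[-D/4,D/4]$ that are seen only through the quantizer.

\begin{prop}\label{prop:unknown}
Fix $\epsilon$. There is $c>0$ such that, for this experiment, every $T\ge2$ and every rule based on its record, the conclusions of Theorem~\ref{thm:lower} hold with $\eta=1/4$ and $g=c/\sqrt{T\log T}$.
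\end{prop}
\begin{proof}
A decoded value almost surely determines its code and its dither. The informative part of the record thus consists of the $T$ independent pairs $(\tilde x_{t+1},\tilde u_t)$. For a gain $\beta\in[1,2]$, their density at $(y,u)$ is $2l_\beta(y,u)/(D\epsilon^2)$, where $l_\beta$ is the length of
\[
\Big[-\frac D4,\frac D4\Big]\cap\Big[u-\frac\epsilon2,u+\frac\epsilon2\Big]\cap\Big[\frac{y-\epsilon/2}{\beta},\frac{y+\epsilon/2}{\beta}\Big].
\]
The function $l_\beta$ vanishes outside a fixed bounded set. It is the positive part of a minimum of nine affine functions, each of which is either a constant bounded away from zero or has gradient of norm at least $1/2$. Hence $\{0<l_\beta\le s\}$ has area at most $Cs$ for all $s>0$. Moreover, $|l_1-l_{1+g}|\le Cg$.

With $l=\max\{l_1,l_{1+g}\}$, it follows that
\[
\big(\sqrt{l_1}-\sqrt{l_{1+g}}\big)^2\le\min\{l,Cg^2/l\}.
\]
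The set $\{0<l\le g\}$ contributes at most $Cg^2$ to the integral of the left side. So does each of the $O(\log(2/g))$ nonempty sets $\{2^kg<l\le2^{k+1}g\}$, $k\ge0$. The squared Hellinger distance between the two records is therefore at most $CTg^2\log(2/g)$.

For small $c$, their total variation distance is at most $1/2$, and they can be coupled to coincide with probability at least $1/2=2\eta$. The rest of the proof of Theorem~\ref{thm:lower} applies unchanged.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The $O(\epsilon^2)$ floor in \texttt{QSID-MPC} comes from least squares and is not a limit of the quantized data. With known, persistently exciting test inputs that are independent of the dither on the fitted samples, a long enough record at any word length gives exponential regulation and a tracking error $O(\epsilon\log T/T)$. For regular records, one linear program attains $O(\epsilon/T)$, which is optimal in the sense of Theorem~\ref{thm:lower}. The proofs rely on the absence of process noise and on exact state feedback during operation. It remains open whether the logarithm can be removed for a single run of a plant with eigenvalues on the unit circle.

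\end{document}
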